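\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[hidelinks]{hyperref}

\def\RR{{\mathbb R}}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\one{{\mathbf 1}}
\def\FPT{{\rm FPT}}
\def\SW{{\rm \#W[1]}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{When is a Feature Attribution Method\\ as Hard as an Expected Value?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SHAP and Banzhaf values are tractable on exactly those classes of models for which expected values are tractable. Barcel\'o, Cominetti and Morgado proved this for every cardinality-based power index that gives positive weight to the empty coalition. We study how far this positivity condition reaches without symmetry, by considering mixtures of $R$ of their Bernoulli indices. If $R$ is bounded, positivity still implies the equivalence. If $R$ grows, however slowly, it does not, unless $\FPT=\SW$. Indeed, we construct a class of models on which expected values, SHAP and Banzhaf values are intractable, while changing each Shapley or Banzhaf weight by a factor of at most $1\pm2^{-n}$ gives an index that is computable in polynomial time, for every instance and every product distribution. We also prove unconditional bounds on the number of index values needed to recover an expectation. For mixtures of $R$ components, the optimal exponent of the domain size is exactly $R-1$. For general indices of full support, the number can be exponential.
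\end{abstract}

\section{Introduction}

\paragraph{Feature attribution methods.}
Attribution methods explain a prediction by giving each feature a score, often a power index of a cooperative game \cite{LL}. Their complexity is usually settled by comparison with the expected value of the model. Algorithms for the expected value give algorithms for the score, and hardness of the expected value gives hardness of the score. This paper is about the limits of the second implication.

\paragraph{Power indices.}
Let $N=\{1,\ldots,n\}$ be a set of features with finite domains $\Omega_i$ of size at most $d$, and let $F$ be a real-valued model on $\Omega=\prod_i\Omega_i$. Given an instance $e\in\Omega$ and a product distribution $p=(p_i)_{i\in N}$, write $\EE_{e,p}[F|S]$ for the mean of $F$ when the features in $S$ are set as in $e$ and the others are drawn from $p$. A {\em power index}, or probabilistic value \cite{Weber}, specifies for each $a\in N$ a distribution $Q_a$ on the subsets of $N\setminus\{a\}$, and assigns the score
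$$I_{e,p}(a;F)\ \triangleq\sum_{S\subseteq N\setminus\{a\}}Q_a(S)\,\big(\EE_{e,p}[F|S\cup\{a\}]-\EE_{e,p}[F|S]\big).$$
We say that the index is
\begin{itemize}
\item {\em simple} if $Q_a(S)=q_{|S|}$, as for the Shapley value (SHAP), with $q_k=\frac{k!(n-1-k)!}{n!}$, and the Banzhaf value, with $q_k=2^{1-n}$;
\item {\em Bernoulli} if under each $Q_a$ the features join $S$ independently, as in the multinomial values of \cite{CP};
\item {\em $R$-Bernoulli} if each $Q_a$ is a convex combination of at most $R$ Bernoulli distributions, whose weights and parameters may depend on $a$;
\item {\em positive} if $Q_a(\emptyset)>0$ for all $a$, and {\em of full support} if $Q_a(S)>0$ for all $a$ and $S$.
\end{itemize}
In statements about running time, models are rational-valued and can be evaluated in polynomial time, and the parameters of an index are rationals computable in time polynomial in $n$. An index is {\em tractable} on a class of models if $I_{e,p}(a;F)$ can be computed exactly in polynomial time from $F$, $a$, $e$ and the tables of $p$. Tractability of the expected values $\EE_p[F]$ is defined in the same way.

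\paragraph{Previous results.}
Van den Broeck et al.\ \cite{VLSS} showed that SHAP and expected values are polynomially equivalent; see also \cite{ABBM}. Related equivalences hold for Shapley values of Boolean functions \cite{KOS} and for expected Shapley and Banzhaf scores \cite{KMSB}. The closest work to ours is that of Barcel\'o, Cominetti and Morgado \cite{BCM}, who proved the following.
\begin{itemize}
\item A simple index is computable from $2n$ expected values, and a Bernoulli index from two \cite[Theorems 2 and 5]{BCM}.
\item If a simple index is positive, then $\EE_p[F]$ is computable in polynomial time from $F(e)$ and $n^2$ values of the index, taken at the instance $e$ under suitable product distributions \cite[Theorem 4]{BCM}.
\end{itemize}
They also observed that the marginal value ($q_{n-1}=1$) can be easier than the expected value, and they asked which indices are equivalent to expected values.

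\paragraph{Context.}
The marginal value is easy because it only reads $F$ near $e$. A positive index has no such defect, since its values at one instance $e$, over all $p$, determine $F$ up to the constant $F(e)$. It is therefore natural to expect that the second result above needs positivity only, and that symmetry is a convenience of its proof. This leads to our question:
\begin{itemize}
\item Is every positive power index at least as hard as the expected value?
\end{itemize}
We know of no earlier counterexample. The $R$-Bernoulli indices give a scale on which to examine the question. Every index is $R$-Bernoulli for some $R$, and an $R$-Bernoulli index costs at most $2R$ expected values. A counterexample with small $R$ is thus strictly easier than the expected value.

\paragraph{Results on mixtures of Bernoulli indices.}
For every positive $R$-Bernoulli index, the expected value can be recovered from one evaluation of $F$ and $Rn^2(nd)^{R-1}$ index values (Theorem \ref{Th:upper}). So positivity implies polynomial equivalence whenever $R$ is bounded.

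\paragraph{Results on perturbed indices.}
Our main result is that the answer is negative in general, assuming $\FPT\neq\SW$. We construct a class of models on which expected values, SHAP and Banzhaf values are intractable, but on which both indices become tractable if a few extra features are added to the coalition with probability at most $8^{-n}$ (Theorem \ref{Th:main}). The perturbed indices have full support, and they are tractable for all instances and all product distributions. The perturbed Banzhaf value can be made $R(n)$-Bernoulli for an arbitrarily slowly growing $R$, so that boundedness of $R$ is the exact limit of the equivalence (Corollary \ref{Co:dichotomy}). A variant with more components works for Boolean features.

\paragraph{Results on the number of queries.}
For reductions that use the model as a black box we need no complexity assumption.
\begin{itemize}
\item For an index of full support on Boolean features, the uniform expected value can require $2^{\Omega(n)}$ queries (Theorem \ref{Th:exp}).
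\item For each fixed $R$, the exponent $R-1$ of $d$ in Theorem \ref{Th:upper} is optimal, and Boolean features can require $n^{\lfloor R/2\rfloor-o(1)}$ queries (Theorem \ref{Th:lower}(a,b)).
\item A reduction that keeps the instance fixed, as the one in \cite{BCM} does, can require $2^{\Omega(n)}$ queries already for $R=2$ (Theorem \ref{Th:lower}(c)).
\end{itemize}

\paragraph{Organization of the paper.}
Section \ref{sec:mix} gives the reduction for mixtures, Section \ref{sec:pert} the separating example, and Section \ref{sec:query} the query lower bounds. Section \ref{sec:final} discusses what remains open.

\paragraph{Notations.}
We identify a value $u\in\Omega_i$ with its point mass in $\RR^{\Omega_i}$. Following the idea of \cite{Owen}, we extend $F$ multilinearly by
$$F(x)=\sum_{\omega\in\Omega}F(\omega)\prod_{i\in N}x_i(\omega_i),\qquad x_i\in\RR^{\Omega_i}.$$
Then $\EE_p[F]=F(p)$ and $\EE_{e,p}[F|S]=F(e_S,p_{N\setminus S})$. Products and quotients of vectors are taken coordinatewise, and $\one$ is the all-ones vector. Linear functionals of $F$ are applied entrywise to matrix-valued functions. For an integer $b\geq0$, ${\rm bits}(b)$ is the set with $b=\sum_{i\in{\rm bits}(b)}2^i$.

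\section{Mixtures of Bernoulli indices}
\label{sec:mix}

\subsection{From expected values to power indices}

Fix a feature $a$. Let $Q_a$ have components $\rho=1,\ldots,R$ with weights $w_\rho$, and let $\alpha_{\rho,i}$ be the probability that component $\rho$ leaves feature $i$ {\em out} of the coalition. Put $t_i=p_i-e_i$. Averaging over the coalitions of component $\rho$ turns the $i$-th argument of $F$ into $e_i+\alpha_{\rho,i}t_i$. Hence
\begin{equation}\label{Eq:mix}
I_{e,p}(a;F)=-\sum_{\rho=1}^R w_\rho\,F\big(t_a,(e_i+\alpha_{\rho,i}t_i)_{i\neq a}\big).
\end{equation}
Since $t_a=p_a-e_a$, this is a linear combination of $2R$ expected values. For $R=1$ it is \cite[Theorem 5]{BCM}.

\subsection{From power indices to expected values}

To invert \eqref{Eq:mix} we isolate one component by changing the instance in a few coordinates. Keep $a$, $e$ and $p$ fixed. For disjoint $K,U\subseteq N\setminus\{a\}$ define
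$$\Sigma_a(K,U)\ \triangleq\ F(t_a,t_K,p_U,e_{\rm rest}),$$
where ``rest'' stands for all remaining features. Define also
$$\alpha^B\triangleq\Big(\prod_{i\in B}\alpha_{\rho,i}\Big)_{\rho=1}^R\in\RR^R,\qquad V_K\triangleq{\rm span}\{\alpha^B:B\subseteq K\}.$$
Then $\one\in V_K$ and $V_{K\cup\{i\}}=V_K+\alpha^{\{i\}}V_K$. We say that $K$ {\em absorbs} $U$ if $V_{K\cup\{i\}}=V_K$ for every $i\in U$. These spaces, and the idea of growing them one dimension at a time, appear in the identification of mixtures of product distributions \cite{GS}.

\begin{lemma}\label{Le:absorb}
If $Q_a(\emptyset)>0$ and $K$ absorbs $U$, then $\Sigma_a(K,U)$ is a linear combination of at most $Rn\,d^{|K|}$ index values of $F$. The queries and the coefficients do not depend on $F$.
\end{lemma}

\begin{proof}
For $s\in\RR^U$ let $\Phi(s)=F(t_a,t_K,(e_i+s_it_i)_{i\in U},e_{\rm rest})$, so that we want $\Phi(\one)$. We first show that, for $B\subseteq K$ and $s\in[0,1]^U$, the quantity
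$$\Psi_B(s)=\sum_{\rho=1}^R w_\rho\,\alpha^B_\rho\;\Phi\big((\alpha_{\rho,i}s_i)_{i\in U}\big)$$
is a linear combination of at most $d^{|K|}$ index values.

For each $u\in\prod_{i\in K}\Omega_i$, query $I_{e',p'}(a;F)$ with the following data. The instance $e'$ equals $u$ on $K\setminus B$ and equals $e$ elsewhere. The marginal $p'_i$ is $p_a$ for $i=a$, the point mass $u_i$ for $i\in K$, the distribution $e_i+s_it_i$ for $i\in U$, and $e_i$ otherwise. In \eqref{Eq:mix}, the argument in a position $i\in K\setminus B$ is then $u_i$, and in a position $i\in B$ it is $(1-\alpha_{\rho,i})e_i+\alpha_{\rho,i}u_i$. Multiply the answer by $-\prod_{i\in K}t_i(u_i)$ and sum over $u$. Since
$$\sum_{u_i}t_i(u_i)\,u_i=t_i\qquad\text{and}\qquad\sum_{u_i}t_i(u_i)=0,$$
the two kinds of arguments become $t_i$ and $\alpha_{\rho,i}t_i$. The result is $\Psi_B(s)$.

As $Q_a(\emptyset)>0$, some component $\sigma$ has $w_\sigma>0$ and $\alpha_{\sigma,i}>0$ for all $i\neq a$. Let $C$ be the set of components $\rho$ with $\alpha_{\rho,i}=\alpha_{\sigma,i}$ for all $i\in U$. For each $\tau\notin C$ choose $i_\tau\in U$ with $\alpha_{\tau,i_\tau}\neq\alpha_{\sigma,i_\tau}$. The indicator vector of $C$ is
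$$\one_C=\prod_{\tau\notin C}\frac{\alpha^{\{i_\tau\}}-\alpha_{\tau,i_\tau}\one}{\alpha_{\sigma,i_\tau}-\alpha_{\tau,i_\tau}}.$$
It belongs to $V_K$, because $V_K$ contains $\one$ and is closed under multiplication by $\alpha^{\{i\}}$ for $i\in U$. Write $\one_C=\sum_B\lambda_B\alpha^B$ using at most $R$ sets $B\subseteq K$. For small $z\geq0$, the choice $s_i=z/\alpha_{\sigma,i}$ lies in $[0,1]^U$ and gives
$$\sum_B\lambda_B\Psi_B(s)=\Big(\sum_{\rho\in C}w_\rho\Big)\,\Phi(z\one).$$
The factor in parentheses is positive, and $\Phi(z\one)$ is a polynomial in $z$ of degree less than $n$. Interpolation at $n$ values of $z$ yields $\Phi(\one)$.
\end{proof}

\begin{theorem}\label{Th:upper}
For a positive $R$-Bernoulli index, $\EE_p[F]$ can be computed from one evaluation of $F$ and at most $Rn^2(nd)^{R-1}$ index values of $F$. For fixed $R$, the reduction runs in polynomial time.
\end{theorem}

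\begin{proof}
Replacing $e_a$ by $p_a$ for $a=n,\ldots,1$ in turn gives
$$F(p)=F(e)+\sum_{a=1}^n\Sigma_a(\emptyset,\{a+1,\ldots,n\}).$$
Expand each summand recursively. If $K$ does not absorb $U$, choose $i\in U$ with $V_{K\cup\{i\}}\neq V_K$, and use $p_i=e_i+t_i$ to write
$$\Sigma_a(K,U)=\Sigma_a(K,U\setminus\{i\})+\Sigma_a(K\cup\{i\},U\setminus\{i\}).$$
The recursion ends because $U$ shrinks. It preserves the inequality $\dim V_K\geq|K|+1$, so $|K|\leq R-1$ throughout. Two different leaves have different sets $K$, since they disagree on the feature at which their branches separate. Hence there are at most $n^{R-1}$ leaves for each $a$, and Lemma \ref{Le:absorb} evaluates each of them with at most $Rn\,d^{R-1}$ queries. The remaining work is linear algebra in dimension $R$ and univariate interpolation.
\end{proof}

\section{Perturbed indices}
\label{sec:pert}

Let $A$ be a random subset of $N$. The {\em $A$-perturbation} of an index replaces its coalition $S\sim Q_a$ by $(S\cup A)\setminus\{a\}$, with $A$ independent of $S$. Perturbed indices can be computed from the averages
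$$H_{e,p}(F)\ \triangleq\ \sum_{B\subseteq N}\PP(A=B)\,\EE_{e,p}[F|B].$$

\begin{lemma}\label{Le:H}
The $A$-perturbation of a Bernoulli index, at a feature $a$, is a linear combination of $|\Omega_a|$ values $H_{e',p'}(F)$. For a simple index, $n|\Omega_a|$ values suffice. The pairs $(e',p')$ and the coefficients do not depend on $F$ and are computable in polynomial time.
\end{lemma}

\begin{proof}
Suppose that $Q_a$ leaves out each $i$ independently with probability $\alpha_i$. For $u\in\Omega_a$ let $H_u=H_{e',p'}(F)$, where $e'_a=p'_a=u$, and where $e'_i=e_i$ and $p'_i=e_i+\alpha_it_i$ for $i\neq a$. For a fixed outcome of $A$, averaging over $S$ replaces $p_i$ by $p'_i$ outside $A\cup\{a\}$. Therefore the perturbed index is $H_{e_a}-\sum_up_a(u)H_u$.

For $n$ distinct values $\theta\in(0,1)$, the vectors $(\theta^k(1-\theta)^{n-1-k})_{k=0}^{n-1}$ form a basis of $\RR^n$. So the $Q_a$ of a simple index is a linear combination of $n$ Bernoulli distributions, and the perturbed index is linear in $Q_a$.
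\end{proof}

\subsection{A block of low rank}

We now build a matrix-valued function $M$ whose expected value is nonsingular, while $H_{e,p}(M)$ has logarithmic rank for {\em every} $e$ and $p$.

Let $m\geq1$, $r=2^m$, $[r]=\{0,\ldots,r-1\}$, and let $\eta\in(0,1)$ be rational. A {\em block} has $2m$ variables $x_0,\ldots,x_{m-1},y_0,\ldots,y_{m-1}$ with values in $[r]$, together with a random set $A$ of variables. There are two types.
\begin{itemize}
\item {\em Type I.} Each variable is one feature with domain $[r]$. With probability $1-\eta$ we take $A=\emptyset$. Otherwise the variables join $A$ independently, $x_i$ and $y_i$ each with probability $1-2^{-2^i}$.
\item {\em Type II.} Each variable is written in binary by $m$ Boolean features, which join $A$ together. For each $i$, the events $A=\{x_i\}$ and $A=\{y_i\}$ each have probability $\eta2^i/(2r)$. With the remaining probability, $A=\emptyset$.
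\end{itemize}
In both cases $\PP(A\neq\emptyset)\leq\eta$. As a set of features, $A$ is a mixture of two Bernoulli distributions in type I. In type II it is a mixture of $2m+1$, since a deterministic set is Bernoulli.

For $b,c\in[r]$ let $T_{b,c}=\{x_i:i\in{\rm bits}(b)\}\cup\{y_i:i\in{\rm bits}(c)\}$, and put
$$h_{b,c}\ \triangleq\ \PP(A\cap T_{b,c}=\emptyset)=
\begin{cases}
1-\eta+\eta\,2^{-b-c}&\text{in type I},\\
1-\eta\,(b+c)/(2r)&\text{in type II}.
\end{cases}$$
Let $f_b(x)$ be $1$ if $x_i=b$ for all $i\in{\rm bits}(b)$, and $0$ otherwise. Thus $b$ determines both the variables that $f_b$ reads and the value it requires of them. Define the $r\times r$ matrix $M(x,y)$ by
$$M(x,y)_{b,c}\ \triangleq\ \frac{f_b(x)\,f_c(y)}{h_{b,c}}.$$

\begin{lemma}\label{Le:block}
For a block of either type:
\begin{itemize}
\item[(a)] $H_{e,p}(M)$ has rank at most $2m+1$, for every instance $e$ and every product distribution $p$;
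\item[(b)] the mean $\bar M$ of $M$ under the uniform distribution is nonsingular;
\item[(c)] both matrices are computable in time polynomial in $r$ and the lengths of $\eta$ and $p$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Call a row $b$ {\em exposed} if $e$ gives the value $b$ to some $x_i$, and a column $c$ exposed if $e$ gives the value $c$ to some $y_i$. At most $m$ rows and $m$ columns are exposed. Suppose that neither $b$ nor $c$ is. If $A$ meets $T_{b,c}$, then some variable read by $f_b(x)f_c(y)$ is fixed to a wrong value, and the product vanishes. If $A$ misses $T_{b,c}$, then conditioning has no effect on the product. Hence
$$H_{e,p}(M)_{b,c}=\frac{h_{b,c}\;\EE_p[f_b(x)]\;\EE_p[f_c(y)]}{h_{b,c}}=\EE_p[f_b(x)]\;\EE_p[f_c(y)].$$
So $H_{e,p}(M)$ agrees with a matrix of rank at most one outside $m$ rows and $m$ columns.

(b) We have $\bar M_{b,c}=r^{-|{\rm bits}(b)|}\,r^{-|{\rm bits}(c)|}/h_{b,c}$. After rescaling rows and columns by nonzero numbers, this is the Cauchy matrix with entries $1/(\mu_b+\nu_c)$. In type I, $\mu_b=(1-\eta)2^b$ and $\nu_c=\eta2^{-c}$. In type II, $\mu_b=1-\eta b/(2r)$ and $\nu_c=-\eta c/(2r)$. The $\mu_b$ are distinct and so are the $\nu_c$, so Cauchy's determinant
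$$\frac{\prod_{b<b'}(\mu_{b'}-\mu_b)(\nu_{b'}-\nu_b)}{\prod_{b,c}(\mu_b+\nu_c)}$$
is nonzero.

(c) Given the Bernoulli component of $A$, the variables are independent, so the mean of $f_b(x)f_c(y)$ is a product of at most $2m$ explicit probabilities.
\end{proof}

\subsection{From blocks to hard expected values}

We place one block on each edge of a clique. We use the theorem of Flum and Grohe \cite{FG} that counting the $k$-cliques of a graph $G$, with parameter $k$, is $\SW$-complete. Thus an algorithm for it running in time $f(k)|G|^{O(1)}$, with $f$ computable, would imply $\FPT=\SW$.

\begin{theorem}\label{Th:main}
Let $L(n)=O(\log n/\log\log n)$ be a nondecreasing unbounded function with nonnegative integer values, computable in time polynomial in $n$. For each of the two types, there are random sets $A_n\subseteq N$ with $\PP(A_n\neq\emptyset)\leq8^{-n}$ and a class $\mathcal F$ of models, which can be evaluated in time polynomial in $n$, such that:
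\begin{itemize}
\item[(a)] the $A_n$-perturbation of every simple or Bernoulli index is tractable on $\mathcal F$;
\item[(b)] unless $\FPT=\SW$, the uniform expected value is not computable in polynomial time on $\mathcal F$, and neither SHAP nor the Banzhaf value is tractable on $\mathcal F$;
\item[(c)] the perturbation changes each Shapley or Banzhaf weight by a factor in $[1-2^{-n},1+2^{-n}]$.
\end{itemize}
In type I the domains have size at most $n$, and the perturbed Banzhaf value is $2^{L(n)}$-Bernoulli. In type II all features are Boolean, and it is $(2\lfloor\log_2n\rfloor+1)^{L(n)}$-Bernoulli.
\end{theorem}

\begin{proof}
Take $m=\lfloor\log_2n\rfloor$, $r=2^m$ and $\eta=8^{-n}/n$. There is $n_0\geq2$ such that $2m^2L(n)\leq n$ for all $n\geq n_0$. For such $n$, arrange the first features into $L(n)$ disjoint blocks, and let the others be Boolean. Let $A_n$ be the union of the random sets of the blocks, drawn independently. Then $\PP(A_n\neq\emptyset)\leq L(n)\,\eta\leq8^{-n}$. For $n<n_0$ take $A_n=\emptyset$ and no models.

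A model in $\mathcal F$ with $n$ features is specified by an integer $k\geq2$ with $\binom k2\leq L(n)$ and by the adjacency matrix $W$ of a simple graph on $[r]$. Assign the first $\binom k2$ blocks to the pairs $1\leq i<j\leq k$, let $\omega^{ij}$ be the restriction of $\omega$ to the block of that pair, and define
$$F(\omega)\ \triangleq\sum_{v\in[r]^k}\ \prod_{i<j}\big(W\bar M^{-1}M(\omega^{ij})\big)_{v_i,v_j}.$$

(a) By Lemma \ref{Le:H} it suffices to compute $H_{e,p}(F)$. This is the mean of $F$ when we draw $A_n$, copy $e$ on $A_n$, and draw the other features from $p$. The blocks are independent in this experiment, so
$$H_{e,p}(F)=\sum_{v\in[r]^k}\prod_{i<j}X^{ij}_{v_i,v_j},\qquad X^{ij}=W\bar M^{-1}H_{e^{ij},p^{ij}}(M).$$
By Lemma \ref{Le:block}, each $X^{ij}$ is computable in polynomial time and has rank at most $2m+1$. Gaussian elimination gives a factorization $X^{ij}_{b,c}=\sum_{s=1}^{2m+1}\phi^{ij}_s(b)\,\phi^{ji}_s(c)$. Expanding the product separates the sums over the $v_i$:
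$$H_{e,p}(F)=\sum_{(s_{ij})}\ \prod_{i=1}^k\ \sum_{b\in[r]}\ \prod_{j\neq i}\phi^{ij}_{s_{ij}}(b),$$
where $s_{ij}=s_{ji}$ ranges over $\{1,\ldots,2m+1\}$ for each pair. The outer sum has at most $(2m+1)^{L(n)}=n^{O(1)}$ terms. So this is a formula of polynomial size in rationals of polynomial length, and it can be evaluated in polynomial time. Since $F(e)=H_{e,e}(F)$, the same algorithm evaluates the model.

(b) Under the uniform distribution, each matrix $W\bar M^{-1}M(\omega^{ij})$ has mean $W$. Hence the expected value of $F$ is $\sum_v\prod_{i<j}W_{v_i,v_j}$, which is $k!$ times the number of $k$-cliques.

Given a graph $G$ with $|G|$ vertices and $k\geq2$, compute the least $n_k\geq n_0$ with $L(n_k)\geq\binom k2$, and take $n=\max\{n_k,2|G|\}$. Then $r\geq|G|$, and we obtain $W$ by adding isolated vertices to $G$. A polynomial algorithm for the uniform expected value would count the $k$-cliques of $G$ in time $f(k)|G|^{O(1)}$ with $f$ computable. The claims about SHAP and the Banzhaf value follow from \cite[Theorem 4]{BCM}, since both are simple and positive.

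(c) All Shapley and Banzhaf weights are at least $1/(n2^{n-1})\geq4^{-n}$, and the perturbation changes each weight by at most $\PP(A_n\neq\emptyset)\leq8^{-n}$.

Finally, a union of independent Bernoulli sets is Bernoulli. So the perturbed Banzhaf value has one component for each choice of a component in every block.
\end{proof}

\begin{corollary}\label{Co:dichotomy}
Assume $\FPT\neq\SW$, and let $R(n)\geq1$ be a nondecreasing integer function computable in time polynomial in $n$. The following are equivalent:
\begin{itemize}
\item[(i)] every positive $R(n)$-Bernoulli index is tractable on exactly the classes of models on which expected values are tractable;
\item[(ii)] $R$ is bounded.
\end{itemize}
\end{corollary}

\begin{proof}
If $R$ is bounded, (i) follows from \eqref{Eq:mix} and Theorem \ref{Th:upper}. Otherwise, apply Theorem \ref{Th:main} in type I with $L(n)=\lfloor\min\{\log_2R(n),\sqrt{\log_2n}\}\rfloor$. The perturbed Banzhaf value is $R(n)$-Bernoulli, has full support by (c), and violates (i) by (a) and (b).
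\end{proof}

\noindent{\sc Remark.} In both types the perturbed Banzhaf value has polynomially many explicit components. By \eqref{Eq:mix}, it is tractable on every class on which expected values are tractable. Under the hypothesis of the corollary, it is therefore strictly easier than the expected value, even for Boolean features. \qed

\section{Query lower bounds}
\label{sec:query}

Fix an index and a product distribution $\pi$. A {\em reduction} is a deterministic adaptive procedure that outputs $\EE_\pi[F]$ for every $F:\Omega\to\RR$. Each of its queries names an instance $e$ and asks either for $F(e)$ or for a value $I_{e,p}(a;F)$, with $a$ and the product distribution $p$ chosen freely. Answers are exact, and only queries are counted. A standard adversary argument reduces the problem to linear algebra.

\begin{lemma}\label{Le:linear}
If a reduction makes $J$ queries on the zero model, then the functional $F\mapsto\EE_\pi[F]$ is a linear combination of those $J$ queries.
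\end{lemma}

\begin{proof}
The queries are linear functionals of $F$. If they all vanish on $F$, then the reduction runs on $F$ as it does on the zero model, so $\EE_\pi[F]=0$.
\end{proof}

\subsection{Perturbed indices}

The blocks of Section \ref{sec:pert} give a lower bound through subadditivity of rank, a method familiar from arithmetic complexity \cite{Nisan}.

\begin{theorem}\label{Th:exp}
For every multiple $n$ of $18$ there is an index on $n$ Boolean features, with all weights within a factor $1\pm2^{-n}$ of the Banzhaf weights, for which every reduction for the uniform distribution needs at least $\frac12(8/7)^{n/18}$ queries.
\end{theorem}

\begin{proof}
Split the features into $L=n/18$ blocks of type II with $m=3$ and $\eta=8^{-n}/n$. Perturb the Banzhaf value by the union of their independent random sets. The bound on the weights follows as in Theorem \ref{Th:main}(c).

Apply the identity of Lemma \ref{Le:linear} to each entry of the Kronecker product $M(\omega^1)\otimes\cdots\otimes M(\omega^L)$, where $\omega^j$ is the restriction of $\omega$ to block $j$. By Lemma \ref{Le:block} and independence of the blocks, the uniform mean of this matrix has rank $8^L$, and each of its averages $H_{e,p}$ has rank at most $7^L$. An evaluation is one such average, and by Lemma \ref{Le:H} an index query is a combination of two. Hence $8^L\leq2J\cdot7^L$.
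\end{proof}

\subsection{Mixtures of Bernoulli indices}

The perturbed indices have a number of components exponential in the number of blocks, so they cannot match Theorem \ref{Th:upper}. We use instead a mixture in which $1/\alpha_{\rho,i}$ is an affine function of $\rho$. The dimension of $V_K$ then grows by at most one with each feature.

Fix $R\geq2$ and $\ell\geq1$. Call a subset of $(\RR\setminus\{0\})^R$ {\em dense} if no nonzero polynomial of degree less than $2^\ell$ in each variable vanishes on it. Density is preserved by multiplication by a fixed vector with nonzero coordinates. It is also preserved by coordinatewise inversion, as one sees by reversing the polynomial in each variable.

\begin{lemma}\label{Le:dense}
Let $|D|=R^2\ell$. There are positive integers $(c_i)_{i\in D}$ such that the vectors $\zeta(T)=\big(\prod_{i\in T}(\rho+c_i)\big)_{\rho=1}^R$, for $T\subseteq D$, form a dense set.
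\end{lemma}

\begin{proof}
Split $D$ into sets $G_{\sigma,j}$ of size $R$, for $1\leq\sigma\leq R$ and $0\leq j<\ell$. For $\nu\in\{0,\ldots,2^\ell-1\}^R$ let $T_\nu$ be the union of the $G_{\sigma,j}$ with $j\in{\rm bits}(\nu_\sigma)$. Consider
$$\Delta(c)=\det\Big[\prod_{\rho=1}^R\zeta_\rho(T_\nu)^{\chi_\rho}\Big]_{\nu,\chi\in\{0,\ldots,2^\ell-1\}^R},$$
which is a polynomial in the $c_i$. If $\Delta(c)\neq0$, the set is dense.

A monic polynomial of degree $R$ can take any prescribed values at $1,\ldots,R$, and it splits over $\mathbb C$. So there are complex $c_i$ for which every $\zeta(G_{\sigma,j})$ has $2^{2^j}$ in coordinate $\sigma$ and $1$ elsewhere. For this choice $\zeta(T_\nu)=(2^{\nu_1},\ldots,2^{\nu_R})$, and the matrix is a Kronecker power of a nonsingular Vandermonde matrix. Thus $\Delta$ is a nonzero polynomial, and it is nonzero at some point with positive integer coordinates.
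\end{proof}

We can now define the index. Let $D$ be as in the lemma, let $D'$ be a disjoint copy of $D$ with the same integers $c_i$, and let $D_0$ consist of $R-1$ further elements with $c_i=1$. Each $i\in D\cup D'\cup D_0$ labels a {\em group} of $g$ features with domains of size $d$, so that
$$n=g\,(2R^2\ell+R-1).$$
Component $\rho\in\{1,\ldots,R\}$ leaves out each feature of group $i$ independently with probability
$$\alpha_{\rho,i}=\frac1{\rho+c_i}.$$
For a feature $a$ in group $i$, the weight of component $\rho$ in $Q_a$ is $w_\rho=\alpha_{\rho,i}/\sum_\sigma\alpha_{\sigma,i}$. This is an $R$-Bernoulli index of full support with rational parameters. For a set $T$ of groups we write $\alpha^T=(\prod_{i\in T}\alpha_{\rho,i})_\rho$.

For a product distribution or instance $p$, let $p_{[i]}\in\RR^{gd}$ be the concatenation of its marginals in group $i$. We test reductions against multilinear forms $\xi$ that have one argument in $\RR^{gd}$ for each of a set of groups, and we write $\xi(\pi)$ for the value at the vectors $\pi_{[i]}$. For $\xi\neq0$, let $\deg_e\xi$ be the largest $k$ such that $\xi$ is not identically zero after some $k$ of its arguments have been fixed to the corresponding vectors $e_{[i]}$.

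\begin{lemma}\label{Le:key}
For this index, suppose that $F\mapsto\EE_\pi[F]$ is a linear combination of $J$ queries, with instances $e^1,\ldots,e^J$. Suppose also that there are multilinear forms $\xi$ on the groups $D$ and $\xi'$ on the groups $D'\cup D_0$ such that
$$\xi(\pi)\,\xi'(\pi)\neq0\qquad\text{and}\qquad\deg_{e^j}\xi+\deg_{e^j}\xi'\leq R-2\quad\text{for all }j.$$
Then $J\geq2^\ell/R$.
\end{lemma}

\begin{proof}
For $T\subseteq D$ and $T'\subseteq D'$, let $F_{T,T'}(\omega)$ be the value of $\xi\cdot\xi'$ with argument $\omega_{[i]}$ for $i\in T\cup T'\cup D_0$, and argument $\pi_{[i]}$ for the other groups. Its mean under a product distribution $p$ is obtained by replacing each $\omega_{[i]}$ by $p_{[i]}$. In particular,
\begin{equation}\label{Eq:target}
\EE_\pi[F_{T,T'}]=\xi(\pi)\,\xi'(\pi)\neq0\qquad\text{for all }T,T'.
\end{equation}
Every evaluation query returns $0$ on these models, since $|D_0|>\deg_{e^j}\xi'$.

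Suppose that query $j$ asks for $I_{e,p}(a;\cdot)$, where $e=e^j$ and $a$ lies in group $i_0$. Put $t=p-e$. If $i_0\notin T\cup T'\cup D_0$, the answer is $0$. Otherwise, the term of component $\rho$ in \eqref{Eq:mix} is a difference of two means that differ only in the marginal of $a$. It equals $w_\rho$ times a value of $\xi\cdot\xi'$. The argument of group $i_0$ is $-t_a$ padded with zeros, and the argument of any other group $i\in T\cup T'\cup D_0$ is
$$e_{[i]}+\alpha_{\rho,i}t_{[i]}=\alpha_{\rho,i}\big(\rho\,e_{[i]}+c_i\,e_{[i]}+t_{[i]}\big).$$
Pull out the factors $\alpha_{\rho,i}$, and recall that $w_\rho$ is proportional to $\alpha_{\rho,i_0}$. In all cases the answer takes the form
\begin{equation}\label{Eq:answer}
\sum_{\rho=1}^R\alpha^T_\rho\;\alpha^{T'\cup D_0}_\rho\;P_{j,T}(\rho)\;P'_{j,T'}(\rho),
\end{equation}
where the polynomial $P_{j,T}$ does not depend on $T'$, and $P'_{j,T'}$ does not depend on $T$. (We take $P_{j,T}=0$ if $i_0\in D\setminus T$, and $P'_{j,T'}=0$ if $i_0\in D'\setminus T'$.) The coefficient of $\rho^k$ in $P_{j,T}$ is a linear combination of values of $\xi$ with $k$ arguments fixed to vectors $e_{[i]}$. Hence $\deg P_{j,T}\leq\deg_{e^j}\xi$, and likewise $\deg P'_{j,T'}\leq\deg_{e^j}\xi'$.

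For $x\in\RR^R$ define a matrix $\Lambda(x)$. It has a row for each $T'\subseteq D'$, and a column for each pair $(j,s)$ with $j$ an index query and $0\leq s\leq\deg_{e^j}\xi$. Its entries are the linear functions
$$\Lambda(x)_{T',(j,s)}=\sum_{\rho=1}^Rx_\rho\;\alpha_\rho^{T'\cup D_0}\,\rho^s\,P'_{j,T'}(\rho).$$
There are at most $(R-1)J$ columns. We examine $\Lambda$ on two sets of points.
\begin{itemize}
\item[(A)] Let $x=\alpha^T$ with $T\subseteq D$. By \eqref{Eq:answer}, the vector of answers to any one query, indexed by $T'$, is in the column span of $\Lambda(x)$. By \eqref{Eq:target}, so is $\one$.
\item[(B)] Let $z_\rho=\prod_{\sigma\neq\rho}(\rho-\sigma)^{-1}$. For a polynomial $P$ of degree less than $R$, Lagrange's formula shows that $\sum_\rho z_\rho P(\rho)$ is its coefficient of degree $R-1$. The polynomials $\rho^sP'_{j,T'}(\rho)$ have degree at most $R-2$. So at $x=z/\alpha^{T'\cup D_0}$ the row $T'$ of $\Lambda(x)$ is zero, and $\one$ is not in the column span.
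\end{itemize}
By Lemma \ref{Le:dense}, the points in (A) form a dense set, and so do the points in (B).

Let $\kappa$ be the maximum rank of $\Lambda(x)$ over $x\in\RR^R$. By (A) we have $1\leq\kappa\leq(R-1)J$. Suppose that $RJ<2^\ell$. Then all minors of order at most $\kappa+1$ of the augmented matrix $[\Lambda(x)\,|\,\one]$ have degree less than $2^\ell$. Those of order $\kappa+1$ vanish at the points in (A), and hence vanish identically. Thus the augmented matrix has rank at most $\kappa$ everywhere, and so $\Lambda(x)$ has rank at most $\kappa-1$ at the points in (B). The minors of order $\kappa$ of $\Lambda(x)$ therefore vanish on a dense set, and hence identically. This contradicts the definition of $\kappa$.
\end{proof}

\begin{theorem}\label{Th:lower}
Let $R\geq2$. In each of the following cases there is an $R$-Bernoulli index of full support, with rational parameters, for which the stated bound holds.
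\begin{itemize}
\item[(a)] For every $d\geq2$, with $n=O(R^3\log d)$ features of domain size $d$, every reduction for the uniform distribution needs at least $(d/n)^{R-1}$ queries.
\item[(b)] For fixed $R$ and infinitely many $n$, with Boolean features, there is a rational product distribution for which every reduction needs $\Omega\big((n/\log^2n)^{\lfloor R/2\rfloor}\big)$ queries.
\item[(c)] For $R=2$ and every $\ell\geq1$, with $n=8\ell+1$ Boolean features, every reduction for the uniform distribution that names the same instance in all its queries needs at least $2^{\ell-1}$ queries.
\end{itemize}
\end{theorem}

\begin{proof}
We use the index defined above, and the $J$ queries given by Lemma \ref{Le:linear}.

(a) Take $g=1$ and $\ell=\lceil\log_2(Rd^{R-1})\rceil$, and suppose that $J<(d/n)^{R-1}$. A uniformly random $u\in\Omega$ agrees with a given instance in at least $R-1$ features with probability at most $\binom n{R-1}d^{-(R-1)}\leq(n/d)^{R-1}$. So some $u$ agrees with each $e^j$ in at most $R-2$ features. Put
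$$\xi(x)=\prod_{i\in D}x_i(u_i),\qquad\xi'(x)=\prod_{i\in D'\cup D_0}x_i(u_i).$$
Both forms are nonzero at the uniform distribution, and $\deg_e\xi+\deg_e\xi'$ is the number of agreements between $e$ and $u$. Lemma \ref{Le:key} gives $J\geq2^\ell/R\geq d^{R-1}$, a contradiction.

(b) Take $d=2$, $k=\lfloor R/2\rfloor$, $g$ large, and $\ell=\lceil\log_2(Rg^k)\rceil$. The number of groups is $\gamma=\Theta(\log g)$, and $n=g\gamma$. Consider forms that read only the $g$ coordinates of each argument that correspond to the value $1$. On $\gamma'$ groups, with $k\leq\gamma'\leq\gamma$, such forms make up a space of dimension $g^{\gamma'}$. Given any list of $J<(g/\gamma)^k$ instances, require the form to vanish identically whenever $k$ of its arguments are fixed according to one instance in the list. This imposes at most
$$J\binom{\gamma'}k\,g^{\gamma'-k}<g^{\gamma'}$$
homogeneous linear conditions. So there are nonzero forms $\xi$ on $D$ and $\xi'$ on $D'\cup D_0$ with $\deg_e\xi+\deg_e\xi'\leq2(k-1)\leq R-2$ for every $e$ in the list.

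There are finitely many such lists. Fix a pair $(\xi,\xi')$ for each one. Every product $\xi(\pi)\xi'(\pi)$ is a nonzero polynomial in the probabilities $\pi_a(1)$, so we can choose rational probabilities in $(0,1)$ at which none of them vanishes. If a reduction for this $\pi$ had $J<(g/\gamma)^k$, then Lemma \ref{Le:key} would give $J\geq g^k$. Hence $J\geq(g/\gamma)^k=(n/\gamma^2)^k$.

(c) Take $g=1$ and $d=2$. Use the forms of part (a), with $u$ the complement of the single instance. Both degrees are $0$, and Lemma \ref{Le:key} gives $J\geq2^\ell/2$.
\end{proof}

\noindent{\sc Remark.} For fixed $R$, the index in (a) needs $d^{R-1}/(\log d)^{O(1)}$ queries, and Theorem \ref{Th:upper} uses $d^{R-1}(\log d)^{O(1)}$. So no bound of the form $n^{O(1)}d^{R-1-\varepsilon}$ is possible, even if the exponent of $n$ may depend on $R$. For the index in (c), Theorem \ref{Th:upper} uses $O(n^3)$ queries, so changing the instance gives an exponential saving. \qed

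\section{Final remarks}
\label{sec:final}

Positive weight on the empty coalition makes an index as hard as the expected value when the index is simple \cite{BCM}, or when it has a bounded number of Bernoulli components. Without one of these hypotheses, even full support and exponential closeness to SHAP or the Banzhaf value do not suffice. We have not treated simple indices with $q_0=0$, and all our results concern exact computation.

Some gaps remain. The models of Theorem \ref{Th:main} are built for the purpose and depend on only $O(\log^3n)$ features, so the separation in running time is superpolynomial but at most quasi-polynomial. We do not know whether a positive index can be tractable, for all instances and product distributions, on a class with \#P-hard expected values. For Boolean features and fixed $R$, the optimal exponent of $n$ in the number of queries lies between $\lfloor R/2\rfloor$ and $R+1$. Our proof of this lower bound does not give a distribution of short bit length, and it is open whether Corollary \ref{Co:dichotomy} remains true when all features are Boolean.

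\end{document}
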